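# Limits of Location Privacy in Regret-Bounded Spectrum Access: An Active Probing Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power perturbation has been combined with regret-based channel selection to keep signal strength from revealing the positions of industrial IoT devices. We show that the channel choices themselves limit such designs. Our adversary sees only these choices and operates three transmitters that the target cannot tell apart. Suppose that the target is the only learner in range, and that its expected regret against adaptive interference is at most $r(t)$ at every time $t$. For regular bounds $r$, once $r(T)/T$ is below a constant, the largest localization error that any protocol can enforce after $T$ slots is $\Theta\big((\sum_{t\le T}t/r(t)^2)^{-1/2}\big)$. In particular, accepting a small constant average regret $\varepsilon$ does not give lasting privacy: the optimal error is $\Theta(\varepsilon/\sqrt{\log T})$ as $T\to\infty$. The attack needs no knowledge of the learning rule. The matching defense is a distributed algorithm that bounds swap regret for any fixed number of users.**

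***Index Terms*—Spectrum access, location privacy, regret, correlated equilibrium, lower bound.**

## I. Introduction

Devices in the Industrial Internet of Things (IIoT) must adapt to interference when they share spectrum, and many of them must also conceal where they are. Zhang *et al.* [1] addressed both needs in one design. Each device randomizes its transmission power to hinder localization from received signal strength (RSS), and selects channels by a two-timescale regret-based rule aimed at correlated equilibrium (CE).

How much privacy could a better design of this kind provide? Suppose that the RSS leak is closed completely. The device still reacts to interference, and that interference depends on its position. An adversary can therefore transmit and watch the reaction.

The natural defense is to react less precisely. A device that accepts an average regret $\varepsilon$ may ignore throughput differences below $\varepsilon$, so it might hope to remain hidden in a region of diameter about $\varepsilon$ forever. We show that this hope fails. The device can bias its response to interference, but it must apply the same bias to two transmitters that it cannot distinguish. A randomized comparison of the two cancels the bias.

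Our contributions are as follows.

- We give an attack on every protocol with expected regret at most $r(t)$ against adaptive interference, when the target is the only learner in range and cannot identify its interferers. For any $\tau\le T$ with $r(\tau)/\tau$ small enough, the error is $O\big(r(\tau)/(\tau\sqrt{1+\ln(T/\tau)})\big)$ at any fixed confidence (Theorem 1).
- We give a distributed algorithm that meets a prescribed swap-regret bound and limits what any adversary can learn from channel choices (Theorem 2).
- For a single learner and regular $r$, we prove that the two bounds agree up to constants independent of $r$ and $T$ (Theorem 3).

Section II reviews earlier work and Section III gives the model. Sections IV and V present the attack and the defense. Section VI compares them, and Section VII concludes.

## II. Related Work

Most defenses against adversarial localization, including that of [1], alter the transmitted signal. Gao *et al.* [2] showed that channel usage also reveals position, because the available channels vary with location. Here every channel is available everywhere, and the leak comes from learning.

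The closest work is that of Zhang, Lin, Chen and Sandholm [3]. Their principal uses payments to learn the utilities of arbitrary no-regret agents, to a precision of the order of the average regret. For regret $C\sqrt T$, they prove that this order is optimal in their model. Our first attack stage adapts their idea of running gradient descent against the learner. Our second stage uses indistinguishable transmitters to go below the average regret, by a factor that is unbounded when regret is linear. Okumura [4] showed that probing reveals the type of a no-regret agent. Zhang, Ma and Mazumdar [5] showed that a no-regret learner can conceal enough of its payoffs to prevent steering. We know of no earlier result that recovers a hidden parameter to arbitrary precision from every learner with small linear regret.

Lower bounds that grow with the horizon are known for differentially private online learning [6]. There the secret is the input of one round, whereas a position affects all rounds. Our use of a random offset to turn accuracy into average sensitivity follows the idea of the fingerprinting lemma [7].

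The defense is built from known parts: randomized response for bandits [8], the swap-regret reduction of [9], and implicit exploration [10]. The last two were combined in [11]. We contribute the noise schedule and the proof that it is optimal.

## III. System Model for Spectrum Sharing under Probing

### A. Basic Setting

We use the throughput and group utility of [1]. There are $N$ learning users and a set $\mathcal A=\{1,\dots,M\}$ of channels, with $M\ge2$. In slot $t$ the users simultaneously choose channels $a_n^t$. On channel $a$, user $n$ obtains

$$U_n^t=W\ln\Big(1+\frac{P_n^t\,g_{nn}}{\nu_n^t(a)+I_n^t(a)}\Big),\qquad S_n^t=U_n^t+e_n\sum_{n'\in\mathcal N_n}U_{n'}^t. \tag{1}$$

Here $\mathcal N_n$ contains the other members of its group, $e_n\in[0,1]$, and $g_{nn}>0$ is fixed. The remaining quantities are as follows.

- The perturbed power $P_n^t\in(0,P_{\max}]$ has an arbitrary law.
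- The noise $\nu_n^t(a)$ is at least a positive constant. Its law may differ between channels.
- A transmitter on channel $a$ with power $P$ at distance $d$ adds $Pd^{-\alpha}h$ to $I_n^t(a)$, where $\alpha>0$. The fading factors $h>0$ are i.i.d. over links and channels. Rayleigh fading and no fading are both allowed.

Powers, noise and fading are mutually independent and i.i.d. over slots, with laws that do not depend on positions. We choose units so that $S_n^t\in[0,1]$.

### B. Probing-Based Location Attack

User 1 is the *target*. Its position $x$ lies in a closed disc $X$ of positive radius. The other users have known positions outside $X$. The adversary has three *probes* at distinct points $z_0,z_1,z_2$ of a circle whose interior contains $X$.

In each slot she chooses the power of each probe on each channel, using private coins and the users' past channel choices. She observes nothing else. After $T$ slots she outputs an estimate $\hat x$.

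A *protocol* is any randomized rule for choosing channels from past observations. A user may observe its own power and utility, as well as the noise and total interference on every channel. The protocol may depend on $x$, the probe positions and the adversary's program. It does not see her coins, and it is not told which transmitter caused the interference.

### C. Regret Envelope and Privacy Radius

Let $\bar S_n^t(a)$ be the mean of $S_n^t$ if user $n$ uses channel $a$, with the other users' channels and the probe powers as played. The swap regret is

$$\mathrm{Reg}_n(t)=\max_{\phi:\mathcal A\to\mathcal A}\sum_{l\le t}\big[\bar S_n^l(\phi(a_n^l))-\bar S_n^l(a_n^l)\big]\ \ge 0. \tag{2}$$

When the probes are silent, the empirical distribution of play violates each CE inequality by at most $\max_n\mathrm{Reg}_n(t)/t$. Put $A_0=60M\sqrt{\ln M}$.

**Definition 1** (Envelope). *An envelope is a function $r$ on $[1,\infty)$ such that $r(1)\ge A_0$, $r(t)/\sqrt t$ is nondecreasing, and $\varepsilon(t):=r(t)/t$ is nonincreasing. It is regular if $\ln r(e^s)$ is convex in $s$. A protocol meets $r$ if $\mathbb E\,\mathrm{Reg}_n(t)\le r(t)$ for all $n$, $t$, $x\in X$ and all adversaries.*

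**Definition 2** (Privacy radius). *The privacy radius $\Delta(T)$ of a protocol is the infimum of those $\Delta$ for which some adversary achieves $\Pr(|\hat x-x|\le\Delta)\ge3/4$ for every $x\in X$.*

**Remarks.** Every positive combination of powers $t^\beta$ with $\beta\in[1/2,1]$ is a regular envelope, provided that $r(1)\ge A_0$. Our bounds involve

$$J(T)=\sum_{t=1}^T\frac{t}{r(t)^2}. \tag{3}$$

Constants may depend on the model parameters in Sections III-A and III-B. They never depend on $r$, $T$, $x$ or the protocol.

## IV. Localizing a Regret-Bounded Learner

In this section $N=1$, and we drop the user index.

### A. Indifference Powers

Let $g_j(x)=|x-z_j|^{-\alpha}$ and

$$u_a(I)=\mathbb E\,W\ln\Big(1+\frac{Pg_{11}}{\nu(a)+Ih}\Big).$$

This function decreases continuously and strictly from $u_a(0)>0$ to $0$.

Throughout the attack, probe 0 transmits with a fixed power $P_0$ on each of the channels $2,\dots,M$. The best of these channels, $a^*$, has mean throughput $u^*=\max_{a\ge2}u_a(P_0g_0(x))$. Choose $P_0$ so large that $u^*<u_1(0)$ on $X$. Then $I^*=u_1^{-1}(u^*)$ is positive and continuous in $x$. Define

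$$\theta_j=\ln\big(I^*/g_j(x)\big),$$

and fix $B\ge1$ with $|\theta_j|\le B$ for all $j$ and $x$.

In each slot, exactly one probe $j$ transmits on channel 1, with some power $e^v$. We call $y=v-\theta_j$ the *level*. The interference on channel 1 is then $I^*e^yh$, so **the law of the target's observations depends on $(j,v)$ only through $y$.**

The advantage of $a^*$ over channel 1 is $D(y)=u^*-u_1(I^*e^y)$. It satisfies $D(0)=0$. With $I=I^*e^y$,

$$D'(y)=W\,\mathbb E\Big[\frac{Ih}{\nu(1)+Ih}\cdot\frac{Pg_{11}}{\nu(1)+Ih+Pg_{11}}\Big].$$

Put $L=W$. By continuity and compactness, there is $\ell>0$ such that, for all $x\in X$,

$$0<D'\le L\ \text{ on }\mathbb R,\qquad D'\ge\ell\ \text{ on }[-2B,2B]. \tag{4}$$

Define

$$R^+(t)=\sum_{l\le t,\ a^l=1}D(y_l),\qquad R^-(t)=-\sum_{l\le t,\ a^l\ne1}D(y_l).$$

The constant maps $\phi\equiv a^*$ and $\phi\equiv1$ in (2) give

$$\mathrm{Reg}(t)\ge\max\{R^+(t),\,R^-(t),\,0\}. \tag{5}$$

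The attack uses regret only through (5). It therefore also applies when only the positive part of the external regret is bounded in expectation.

The adversary will estimate

$$\Theta(x)=(\theta_1-\theta_0,\ \theta_2-\theta_0)=\alpha\Big(\ln\frac{|x-z_1|}{|x-z_0|},\ \ln\frac{|x-z_2|}{|x-z_0|}\Big).$$

**Lemma 1.** *There is a constant $C_0$ such that $|x-x'|\le C_0|\Theta(x)-\Theta(x')|$ for all $x,x'\in X$.*

*Proof.* Scale and translate so that the probes lie on the unit circle about the origin. Put $d_j=|x-z_j|$ and $p=2x/(1+|x|^2)$. Then $d_j^2=(1+|x|^2)(1-\langle p,z_j\rangle)$. Choose real $b_j$ with $\sum b_j=1$ and $\sum b_jz_j=0$. Then $\sum b_jd_j^2=1+|x|^2$, and hence

$$1-\langle p,z_j\rangle=\frac{d_j^2}{\sum_i b_id_i^2},\qquad x=\frac{p}{1+\sqrt{1-|p|^2}}.$$

The first formula involves only distance ratios, and the $z_j$ span the plane. Since $|p|<1$, these formulas give a smooth left inverse of $\Theta$ on a neighborhood of the compact set $\Theta(X)$. Such a map is Lipschitz on $\Theta(X)$. ∎

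### B. Two-Stage Probing Algorithm

The *calibration* stage locates each $\theta_j$ to the order of the average regret. Plain bisection is unsuitable, because a learner can accumulate negative regret during early queries and spend it later. Moving the power slowly against the learner prevents this.

The *comparison* stage chooses a probe and an offset at random, and holds them for a long epoch. It then finds the shift that aligns the responses to two probes.

The parameters are an integer $\tau\le T$, a constant $C_1\ge1$ and an integer constant $Q\ge20$. Set

$$w=C_1\varepsilon(\tau),\qquad \omega=Qw,\qquad \rho=1-\frac{\ell}{4L},\qquad q=\sqrt\rho.$$

We require $\omega\le1$. Let $m$ be the least integer with $2B\rho^m\le w$, and put

$$w_i=2B\rho^{m-i},\quad n_i=\Big\lfloor\frac{(1-q)q^i\tau}{3}\Big\rfloor,\quad K=\Big\lfloor\log_Q\frac T\tau\Big\rfloor,\quad \psi(\xi)=\Big(1-\frac{2|\xi|}{\omega}\Big)_+.$$

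---

**Algorithm 1** Two-Stage Probing

**Calibration.** For $j=0,1,2$:

1. Set $V=[-B,B]$.
2. For $i=m,\dots,1$, run a *round* of $n_i$ slots. At its start, $V$ has length $w_i$ and $v$ is set to its midpoint.
   - In each slot, probe $j$ sends power $e^v$ on channel 1. Let $\sigma=1$ if the target uses channel 1, and $\sigma=-1$ otherwise. Replace $v$ by the projection of $v+\sigma w_i/\sqrt{n_i}$ onto $V$.
   - After the round, delete the lowest fraction $1-\rho$ of $V$ if the average of the values $v$ used is at least the midpoint. Otherwise delete the highest fraction $1-\rho$.
3. Let $c_j$ be the midpoint of $V$.

Calibration ends at a deterministic time $t_0\le\tau$. Put $t_k=Q^k\tau$ for $k\ge1$.

**Comparison.** For $k=1,\dots,K$:

1. Draw $j_k\in\{0,1,2\}$ and $\xi_k\in[-\omega,\omega]$ uniformly and independently.
2. During epoch $(t_{k-1},t_k]$, probe $j_k$ sends power $\exp(c_{j_k}+\xi_k)$ on channel 1.
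3. Record the fraction $Y_k$ of the epoch that the target spends off channel 1.

**Output.** For $j=1,2$, let $\hat s_j$ minimize $|Z_j(s)|$ over $|s|\le2w$, where

$$Z_j(s)=\sum_{k=1}^K Y_k\big[\mathbb 1_{\{j_k=j\}}\psi(\xi_k-s)-\mathbb 1_{\{j_k=0\}}\psi(\xi_k)\big]. \tag{6}$$

If $K=0$, take $\hat s_j=0$. Return $\hat x\in X$ with $\Theta(\hat x)$ closest to $(c_j-c_0+\hat s_j)_{j=1,2}$.

---

All probe powers are at most the constant $\max\{P_0,e^{B+1}\}$.

### C. Accuracy Analysis

**Theorem 1** (Accuracy of Algorithm 1). *Let $N=1$ and $\delta\in(0,1)$. There are constants $C_1,Q,C,\varepsilon_1>0$, depending also on $\delta$, with the following property. If a protocol meets an envelope $r$, and $\tau\le T$ satisfies $\varepsilon(\tau)\le\varepsilon_1$, then for every $x\in X$,*

$$\Pr\Big(|\hat x-x|\le\frac{C\,\varepsilon(\tau)}{\sqrt{1+\ln(T/\tau)}}\Big)\ge1-\delta.$$

We take $\varepsilon_1=1/(QC_1)$, which ensures $\omega\le1$ and $m\ge1$. We first analyze calibration.

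**Lemma 2.** *If $C_1$ is large enough, there is an event $E$, determined by time $t_0$ and of probability at least $1-\delta/3$, on which*

$$|c_j-\theta_j|\le w\quad(j=0,1,2),\qquad R^\pm(t_0)\ge-w\tau.$$

*Proof.* By minimality of $m$, we have $2Bq^{2m}>\rho w$. Also $w\ge C_1/\sqrt\tau$. Hence $q^m\tau\ge\sqrt{\rho C_1/(2B)}$. For large $C_1$, the argument of the floor in each $n_i$ is therefore at least 1, so $n_i\ge(1-q)q^i\tau/6$. Since $w_i>\rho wq^{-2i}$,

$$\frac{\ell w_in_i}{4}\ge\frac{\ell\rho(1-q)C_1}{24}\,q^{-i}r(\tau). \tag{7}$$

Consider a round of index $i$ in which $\theta_j\in V$. Put $\gamma=w_i/\sqrt{n_i}$ and $\Phi(y)=\int_0^yD$, so that $0\le\Phi(y)\le Ly^2/2$. Projection moves $v$ toward $\theta_j$ without passing it, and so cannot increase $\Phi$. Thus

$$\Phi(y_{t+1})\le\Phi(y_t)+\gamma\sigma_tD(y_t)+L\gamma^2/2.$$

The change in $R^++R^-$ during the round is $\sum\sigma_tD(y_t)$. Summing the last inequality gives

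$$\sum\sigma_tD(y_t)\ge-\frac{Lw_i^2}{2\gamma}-\frac{L\gamma n_i}{2}=-Lw_i\sqrt{n_i}.$$

Put $b=6BL/(1-\rho)$. As long as every round has contained its $\theta_j$, we obtain at all round boundaries

$$R^++R^-\ge-b\sqrt\tau\ge-b\,r(\tau). \tag{8}$$

Let $\Lambda=9/(\delta(1-q))$. Define $E$ as the event that $\mathrm{Reg}\le\Lambda q^{-i}r(\tau)$ at the end of each of the $3m$ rounds, where $i$ is the index of that round. Markov's inequality gives $\Pr(E^c)\le3\sum_iq^i/\Lambda\le\delta/3$.

We show by induction that, on $E$, no $\theta_j$ is deleted. Suppose that none was deleted before a round of index $i$. At both ends of this round, $\mathrm{Reg}\le\Lambda q^{-i-1}r(\tau)$. By (5) and (8), at both ends,

$$-(b+\Lambda q^{-i-1})\,r(\tau)\le R^\pm\le\Lambda q^{-i-1}r(\tau). \tag{9}$$

The sum of $D(y_t)$ over the round is the change in $R^+-R^-$. By (9) and (7), for large $C_1$,

$$\Big|\sum D(y_t)\Big|\le2\Big(b+\frac{2\Lambda}{q}\Big)q^{-i}r(\tau)\le\frac{\ell w_in_i}{4}. \tag{10}$$

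Let $v_-$ be the left endpoint of $V$. If $\theta_j$ were deleted from the lower end, then $\theta_j-v_-<\ell w_i/(4L)$. By (4), every $v\in V$ would satisfy

$$D(v-\theta_j)>\ell(v-v_-)-\ell w_i/4.$$

The average of $v-v_-$ is at least $w_i/2$ in this case, which contradicts (10). The upper end is symmetric.

The final interval thus contains $\theta_j$ and has length $w_0\le w$. Finally, (9) with $i=1$ gives $R^\pm(t_0)\ge-C_1r(\tau)=-w\tau$ once $C_1\ge b+\Lambda q^{-2}$. ∎

*Proof of Theorem 1.* Put $\eta_j=\theta_j-c_j$, so that $|\eta_j|\le w$ on $E$. The shift to be estimated is $s_j^*=\eta_j-\eta_0$, because $\theta_j-\theta_0=c_j-c_0+s_j^*$. If $K=0$, then $\ln(T/\tau)\le\ln Q$, and Lemmas 1 and 2 suffice. Assume $K\ge1$.

*Step 1: One response function serves all probes.* Let $\mathcal F_{k-1}$ contain the whole history up to $t_{k-1}$, including both parties' coins used so far. The level in epoch $k$ is $y_{(k)}=\xi_k-\eta_{j_k}$. The target's observations depend on $(j_k,\xi_k)$ only through this level. Hence there is an $\mathcal F_{k-1}$-measurable function $f_k:\mathbb R\to[0,1]$ such that

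$$\mathbb E[Y_k\mid\mathcal F_{k-1},j_k,\xi_k]=f_k(y_{(k)}).$$

It need not be monotone or continuous, and it may depend on $x$. Put

$$F_k(\xi)=f_k(\xi-\eta_0),\qquad \beta_k=\int_{-\omega}^{\omega}\big|F_k(\xi)-\mathbb 1_{\{\xi>\eta_0\}}\big|\,d\xi.$$

*Step 2: On average, the response is close to a step.* On $E$, all comparison levels have absolute value at most $2\omega\le2B$. Apply (5) at time $t_k$, using $R^+$ if $y_{(k)}>0$ and $R^-$ otherwise. Calibration contributes at least $-w\tau$. The earlier epochs contribute at least $-2L\omega t_k/Q=-2Lwt_k$. Epoch $k$ has at least $t_k/2$ slots. So, on $E$,

$$\mathrm{Reg}(t_k)\ge\frac{\ell t_k}{2}\,|y_{(k)}|\,\big|Y_k-\mathbb 1_{\{y_{(k)}>0\}}\big|-(1+2L)wt_k.$$

Regret is nonnegative, and $\mathbb E\,\mathrm{Reg}(t_k)\le\varepsilon(\tau)t_k\le wt_k$. Therefore

$$\mathbb E\Big[\mathbb 1_E\,|y_{(k)}|\,\big|Y_k-\mathbb 1_{\{y_{(k)}>0\}}\big|\Big]\le\kappa\omega,\qquad \kappa=\frac{4(1+L)}{\ell Q}.$$

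Given the level, the last absolute value is affine in $Y_k$. Keeping only the event $j_k=0$, we get

$$\mathbb E\Big[\mathbb 1_E\int_{-\omega}^{\omega}|\xi-\eta_0|\,\big|F_k(\xi)-\mathbb 1_{\{\xi>\eta_0\}}\big|\,d\xi\Big]\le6\kappa\omega^2.$$

Split the integral defining $\beta_k$ at $|\xi-\eta_0|=\sqrt\kappa\,\omega$. This gives $\mathbb E[\mathbb 1_E\beta_k]\le(2+6)\sqrt\kappa\,\omega$. Choose $Q$ so that $64\sqrt\kappa\le\delta/3$. By Markov's inequality, the event

$$E'=E\cap\Big\{\sum_k\beta_k\le K\omega/8\Big\}$$

has probability at least $1-2\delta/3$.

*Step 3: The drift vanishes exactly at the true shift.* Fix $j\in\{1,2\}$. Let $\bar Z_j(s)$ be the sum (6) with its $k$-th term replaced by its conditional mean given $\mathcal F_{k-1}$.

Work on $E$, with $|s|\le2w$ and $d=s-s_j^*$. Then $|d|\le4w$. Since $\omega\ge20w$, both $\psi(\cdot-s)$ and $\psi(\cdot-d)$ are supported in $[-\omega,\omega]$. The response to probe $j$ is $F_k(\xi-s_j^*)$, so a change of variables gives

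$$\bar Z_j(s)=\frac1{6\omega}\sum_k\int F_k(\xi)\big[\psi(\xi-d)-\psi(\xi)\big]\,d\xi. \tag{11}$$

In particular $\bar Z_j(s_j^*)=0$, whatever the functions $F_k$ are.

If $F_k$ is replaced by $\mathbb 1_{\{\xi>\eta_0\}}$, each integral in (11) becomes $\int_{\eta_0-d}^{\eta_0}\psi$. This has absolute value at least $|d|/2$, since $\psi\ge1/2$ on $[-5w,5w]$. As $\psi$ is $(2/\omega)$-Lipschitz, the replacement changes the $k$-th integral by at most $2|d|\beta_k/\omega$. Hence, on $E'$,

$$|\bar Z_j(s)|\ge\frac{K\,|s-s_j^*|}{24\,\omega}\qquad(|s|\le2w). \tag{12}$$

*Step 4: The fluctuations are small.* Let $G_j=Z_j-\bar Z_j$ and $G_j^*=\sup_{|s|\le2w}|G_j(s)|$. Each term of (6) is bounded by 1. It is also Lipschitz in $s$, with derivative bounded by $2/\omega$. Thus $G_j(0)$ and, for almost every $s$, $G_j'(s)$ are sums of martingale differences, with second moments at most $K$ and $4K/\omega^2$. It follows that

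$$\mathbb E\,G_j^*\le\mathbb E|G_j(0)|+\int_{-2w}^{2w}\mathbb E|G_j'(s)|\,ds\le2\sqrt K.$$

With probability at least $1-\delta$, the event $E'$ holds and $G_j^*\le12\sqrt K/\delta$ for both $j$. In that case $|s_j^*|\le2w$, and the choice of $\hat s_j$ gives

$$|\bar Z_j(\hat s_j)|\le|Z_j(s_j^*)|+G_j^*\le2G_j^*.$$

By (12), $|\hat s_j-s_j^*|\le576\,\omega/(\delta\sqrt K)$. Passing to the nearest point of $\Theta(X)$ at most doubles the error. Finally, $\omega=QC_1\varepsilon(\tau)$ and $1+\ln(T/\tau)\le3K\ln Q$, so Lemma 1 completes the proof. ∎

## V. Distributed Learning with Attenuated Feedback

We now allow any number $N$ of users and any group structure.

### A. Learning Algorithm

Each user reduces its observed group utility to one random bit per slot. The bit is made as uninformative as the envelope permits, and the learner sees nothing else.

---

**Algorithm 2** Learning with Attenuated Feedback (run by each user)

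For each block of slots $[H,2H)$, where $H=1,2,4,\dots$, set

$$\lambda=\frac{A_0\sqrt H}{r(H)}\le1,\qquad \gamma=\sqrt{\frac{\ln M}{H}},\qquad \pi(i,j)=\frac1M\quad(i,j\in\mathcal A).$$

In each slot of the block:

1. Draw a channel $a$ from the stationary distribution $p$ of the stochastic matrix $\pi$.
2. Observe the group utility $S$. Draw a bit $b$ with $\Pr(b=1)=1/2-\lambda S/4$.
3. Put $\hat c(j)=b\,\mathbb 1_{\{a=j\}}/(p(j)+\gamma)$.
4. Multiply each $\pi(i,j)$ by $\exp(-\gamma\,p(i)\,\hat c(j))$, and normalize each row.

---

### B. Regret and Privacy Analysis

Let $d_{\min}$ be the distance from $X$ to the nearest probe or other user, and put $L_0=NW\alpha/d_{\min}$.

**Theorem 2** (Guarantees of Algorithm 2). *Let $r$ be an envelope, and let every user run Algorithm 2. The protocol meets $r$. For any adversary of Section III-B, the laws $\mathbb P_x$ of her view over $T$ slots satisfy*

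$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x'})\le NA_0^2L_0^2\,|x-x'|^2J(T). \tag{13}$$

*Consequently $\Delta(T)\ge c\min\{1,J(T)^{-1/2}\}$ for a constant $c>0$.*

*Proof. Regret.* Fix a user and an initial segment of a block. Sums over $t$ run over this segment. In slot $t$, condition on the past and on the current choices of the other users and the adversary. If channel $j$ is chosen, the bit has mean $\mu_t(j)=1/2-\lambda\bar S^t(j)/4$.

Row $i$ runs exponential weights on the nonnegative losses $p_t(i)\hat c_t$. For nonnegative losses $c_t$, the standard bound [12] for weights $\pi_t$ and any action $k$ is

$$\sum_t\langle\pi_t,c_t\rangle-\sum_tc_t(k)\le\frac{\ln M}{\gamma}+\frac\gamma2\sum_{t,j}\pi_t(j)c_t(j)^2.$$

Sum this over the rows and use $p_t\pi_t=p_t$. For every $\phi$,

$$\sum_{t,i}p_t(i)\big[\hat c_t(i)-\hat c_t(\phi(i))\big]\le\frac{M\ln M}{\gamma}+\frac\gamma2\sum_{t,j}p_t(j)\hat c_t(j)^2. \tag{14}$$

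The last term has mean at most $\gamma MH/2$. Also, the conditional mean of $\langle p_t,\hat c_t\rangle$ is at least $\langle p_t,\mu_t\rangle-\gamma M$.

Next apply $z/(1+z)\le\ln(1+z)$ with $z=\gamma p_t(i)/p_t(k)$. It shows that the conditional mean of $\exp(\gamma p_t(i)\hat c_t(k))$ is at most $1+\gamma p_t(i)\mu_t(k)$. Hence $\exp\big(\gamma\sum_tp_t(i)[\hat c_t(k)-\mu_t(k)]\big)$ has mean at most 1. Jensen's inequality then gives, for each $i$,

$$\mathbb E\max_k\sum_tp_t(i)\big[\hat c_t(k)-\mu_t(k)\big]\le\frac{\ln M}{\gamma}.$$

Combining these estimates with (14),

$$\frac\lambda4\,\mathbb E\max_\phi\sum_{t,i}p_t(i)\big[\bar S^t(\phi(i))-\bar S^t(i)\big]\le\frac{2M\ln M}{\gamma}+\frac32\gamma MH=\frac72M\sqrt{H\ln M}.$$

Replacing $p_t(i)$ by $\mathbb 1_{\{a^t=i\}}$ adds one martingale for each pair $(i,\phi(i))$, with conditional increment ranges at most 1. By Hoeffding's lemma, the expected maximum grows by at most $M\sqrt{H\ln M}$. The expected swap regret on the segment is thus at most

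$$15M\sqrt{H\ln M}/\lambda=r(H)/4.$$

Swap regret is subadditive over blocks, and $r(H)\le r(t)\sqrt{H/t}$ for $H\le t$. Therefore

$$\mathbb E\,\mathrm{Reg}_n(t)\le\frac{r(t)}{4(1-2^{-1/2})}\le r(t).$$

*Privacy.* Enlarge the adversary's view to include all powers, noise, fading factors and bits. Generate these in their natural order. Only the conditional laws of the bits depend on $x$.

Moving the target from $x$ to $x'$ changes each interference by a factor between $\exp(\pm\alpha|x-x'|/d_{\min})$. Since $|\partial U/\partial\ln I|\le W$, each $S_n^t$ changes by at most $L_0|x-x'|$.

All bit parameters lie in $[1/4,1/2]$. The divergence between Bernoulli laws with parameters $\mu,\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. So each bit in slot $t$ contributes at most $\lambda_t^2L_0^2|x-x'|^2/3$. For $t\in[H,2H)$ we have $r(H)\ge r(t)H/t$, and hence $\lambda_t^2\le2A_0^2\,t/r(t)^2$. The chain rule and data processing give (13).

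Now choose $x,x'\in X$ at distance $\min\{\operatorname{diam}X,\ (8NA_0^2L_0^2J(T))^{-1/2}\}$. By Pinsker's inequality, the two views are within total variation $1/4$. Success with probability $3/4$ at both points, with a radius below $|x-x'|/2$, would require total variation at least $1/2$. Thus $\Delta(T)\ge|x-x'|/2$. ∎

## VI. Performance Evaluation

### A. The Optimal Tradeoff

Let $\Delta^*(T)$ be the supremum of $\Delta(T)$ over all protocols that meet $r$.

**Theorem 3** (Regret–privacy tradeoff). *Let $N=1$. There are constants $c,C',\varepsilon_0>0$ such that, for every regular envelope $r$ and every $T$ with $r(T)\le\varepsilon_0T$,*

$$c\,J(T)^{-1/2}\le\Delta^*(T)\le C'J(T)^{-1/2}.$$

*Algorithm 2 attains the left-hand bound for all such $T$ simultaneously.*

*Proof.* Take $\varepsilon_1$ from Theorem 1 with $\delta=1/4$, and put $\varepsilon_0=\varepsilon_1/2\le1/2$. The terms of (3) are nonincreasing, so $J(T)\ge\varepsilon(T)^{-2}\ge1$. Theorem 2 then gives the left-hand bound.

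The function $\varepsilon(\cdot)$ is continuous and $\varepsilon(1)\ge A_0$, so there is a real $\tau'\in[1,T]$ with $\varepsilon(\tau')=2\varepsilon(T)$. Since $\sqrt t\,\varepsilon(t)$ is nondecreasing, $\Gamma:=\ln(T/\tau')\ge\ln4$.

By regularity, $\varphi(s)=-2\ln\varepsilon(e^s)$ is concave and nondecreasing. It rises by $\ln4$ on $[\ln\tau',\ln T]$. Its slope to the left of this interval is therefore at least $(\ln4)/\Gamma$. Consequently,

$$J(T)\le1+\int_0^{\ln T}e^{\varphi(s)}ds\le1+\frac{\Gamma}{\varepsilon(T)^2}\Big(1+\frac1{4\ln4}\Big)\le\frac{2\Gamma}{\varepsilon(T)^2}.$$

Apply Theorem 1 with $\tau=\lceil\tau'\rceil$. We have $\varepsilon(\tau)\le2\varepsilon(T)\le\varepsilon_1$ and $1+\ln(T/\tau)\ge\Gamma$. Hence

$$\Delta^*(T)\le2C\varepsilon(T)/\sqrt\Gamma\le2\sqrt2\,C\,J(T)^{-1/2}.\qquad∎$$

### B. Results and Discussion

*1) Typical envelopes.* Evaluating (3) gives the following orders for large $T$. The last row holds for $0<\varepsilon\le\varepsilon_0/2$ and all $T\ge(A_0/\varepsilon)^2$.

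| Envelope $r(t)$ | Average regret allowed | Optimal privacy radius |
|---|---|---|
| $A_0t^\beta$, fixed $\beta\in[1/2,1)$ | $T^{\beta-1}$ | $T^{\beta-1}$ |
| $A_0\sqrt t+t/\ln(e^2t)$ | $(\ln T)^{-1}$ | $(\ln T)^{-3/2}$ |
| $A_0\sqrt t+\varepsilon t$ | $\varepsilon$ | $\varepsilon\big/\sqrt{1+\ln(\varepsilon^2T/A_0^2)}$ |

In the last two rows, the adversary's error is of smaller order than the regret allowance. The last row also has a practical reading: privacy cannot be permanent, but Algorithm 2 makes it decay very slowly. In every row, the law of the power perturbation affects only the constants.

*2) Indistinguishable probes are necessary.* Suppose that the target knows its position and can measure each probe's contribution separately. It can rescale these measurements to the values at the nearest point $\tilde x$ of a fixed maximal $\vartheta$-separated subset of $X$. It then runs Algorithm 2, with envelope $A_0\sqrt t$, on the resulting throughput.

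Its true expected regret is at most $A_0\sqrt t+2L_0\vartheta t$, and its choices depend on $x$ only through $\tilde x$. For small $\vartheta$, it keeps a privacy radius of order $\vartheta$ forever. Identifying interferers thus provides a protection that power perturbation cannot.

*3) Scope.* The convergence statement of [1] concerns users who all follow the protocol. Theorem 1 limits any design that also keeps regret small against adaptive transmitters. We do not claim that the particular algorithm of [1] has this property.

The attack is proved for one learning user, which suffices to limit protocols intended for every network. The defense protects channel choices only, so RSS leakage needs a separate countermeasure.

## VII. Conclusion

For a single learner facing three indistinguishable probes, we determined the best location privacy compatible with a regular regret envelope, once the average regret is small. The optimal radius is $\Theta(J(T)^{-1/2})$. It tends to zero even under small linear regret, and attenuated one-bit feedback attains it. It remains open whether users who pool their measurements can obtain lasting privacy against an adversary with many probes.
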